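# Degenerate Solutions of Variational Inequalities That the Combined Homotopy Can Reach

Claude

*Autonomous unpublished manuscript*

**Abstract.** The combined homotopy for the variational inequality

$$(x-x^*)^TF(x^*)\geqslant 0,\quad \forall x\in X,$$

is built from convex functions describing $X$, although the problem depends only on $X$. We ask which solutions are limits of the homotopy path, for a non-null set of initial points, under some description of $X$. For real analytic data, compact $X$ and linearly independent active gradients, we give a local necessary and sufficient condition for any solution on the boundary of $X$. The solution may be singular, non-isolated or not strictly complementary. Every component of solutions that lies in the boundary and has positive index can be reached, and so can some solutions of each index $\leqslant 0$. For interior solutions the condition is not sufficient, but it becomes so after one dummy variable is added. Unbounded problems satisfying the condition of Xu, Yu and Feng are covered after truncation by a large ball.

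**Key words:** Degenerate solution, Homotopy method, Index, Interior point method, Variational inequality

## 1. Introduction

Let $X=\{x\in R^n:g(x)\leqslant0\}$, where $g_1,\ldots,g_m$ are convex. The problem $\mathrm{VI}(X,F)$ asks for $x^*\in X$ with

$$(x-x^*)^TF(x^*)\geqslant0,\quad\forall x\in X.\tag{1}$$

The combined homotopy method takes an interior point $x^0$ and a vector $y^0>0$. Starting at $\mu=1$, it follows the solutions of

$$(1-\mu)(F(x)+\nabla g(x)y)+\mu(x-x^0)=0,\qquad y_ig_i(x)=\mu y_i^0g_i(x^0).\tag{2}$$

Lin and Li [2] treated bounded $X$. Xu, Yu and Feng [1] showed that the path from almost every $w^0=(x^0,y^0)$ leads to the solution set under the weaker condition

(C) $\{x\in X:(x-z^0)^TF(x)<0\}$ is bounded for some $z^0\in X$.

Their theorem allows arbitrarily degenerate solutions and does not say which solution is found. Moreover, (2) depends on $g$, whereas (1) does not. This suggests a question: *which solutions can the method find, if both the initial point and the description of $X$ may be chosen?*

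For nondegenerate solutions, index $+1$ is a classical necessary condition [3, 4]. For a fixed method it need not be sufficient, as Balthasar [5] showed for equilibrium tracing. Govindan, Laraki and Pahl [6] single out a regular equilibrium of index $+1$ by enlarging the game, which changes the solution set. Chen and Mehta [7] design a different homotopy aimed at critical points of a given Morse index. Deza et al. [8] use redundant constraints to bend the central path of a linear program, and we owe the idea of varying the description to their work. We know of no earlier characterization covering degenerate solutions.

We show that, for boundary solutions of analytic problems on compact sets, the only obstruction is local. If correctly oriented branches of the equation enter $x^*$ for an open set of parameters, then $X$ can be redescribed so that they are joined to the initial point. The description is constructed from such a branch, so the result determines the range of the method and is not itself an algorithm.

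Section 2 eliminates the multipliers and quotes two known results. Section 3 states and proves the main theorem, derives criteria in terms of the index and of the linearized problem, and ends with examples.

## 2. Preliminary Lemmas

A *description* of $X$ is a finite family $h=(h_i)$ with $X=\{x:h(x)\leqslant0\}$ that satisfies the hypotheses of [1]:

(A) The $h_i$ are convex $C^3$ functions on $R^n$, and $h<0$ at some point.

(B) At each point of $\partial X$, the gradients of the active $h_i$ are linearly independent.

Then $\{h<0\}$ is the interior $X^0$ of $X$. **Except in Remark 3.2, $X$ is compact, $g=(g_1,\ldots,g_m)$ is a real analytic description of $X$, and $F$ is real analytic near $X$.** Other descriptions need not be analytic. For any square matrix, $A\succ0$ means $u^TAu>0$ for all $u\ne0$.

Given a description $h$, define the *weights* $d_i=-y_i^0h_i(x^0)$. The map $w^0\mapsto(x^0,d)$ is a diffeomorphism. Eliminating $y$ from (2) gives

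$$G_B(x,\mu):=x+(1-\mu)\bigl(F(x)/\mu+\nabla B(x)\bigr)=x^0,\tag{3}$$

where $B=-\sum d_i\log(-h_i)$ is the *barrier*. A curve of solutions is *regular* if the Jacobian with respect to all unknowns, including $\mu$, has full row rank along it. The path *converges to $x^*$* if the component of (3) in $X^0\times(0,1]$ through $(x^0,1)$ is a regular curve along which $(x,\mu)\to(x^*,0)$. We call $x^*$ *reachable* if, for some description, the set of such $w^0$ is not a null set.

LEMMA 2.1 (See [9]). *Along a regular path directed away from $(x^0,1)$, $\dot\mu$ has the sign of $-\det\partial_xG_B$.*

We also use a standard consequence of the implicit function theorem. A compact regular arc of zeros, ending transversally on two hyperplanes, persists as a $C^1$-close arc under $C^1$-small perturbations.

LEMMA 2.2 (See [10, 11]). *Let $Z\subset R^N\times(0,1)\times R^n$ be globally subanalytic, of dimension at most $N+1$, with bounded projection on $R^n$. Almost every point of $R^N$ has a connected open neighbourhood $V$ such that, for some $\mu_0>0$, the part of $Z$ over $V\times(0,\mu_0)$ is a finite disjoint union of analytic graphs $x=\xi(p,\mu)$. For some integer $k\geqslant1$, each $\xi(p,t^k)$ extends analytically to a neighbourhood of $V\times\{0\}$.*

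The first assertion is analytic cell decomposition: the closures of the non-open cells in $(p,\mu)$-space meet $\mu=0$ in dimension less than $N$. The second is Pawłucki's Puiseux theorem with parameters.

For $c\in R^m_{++}$, put $B_c=-\sum c_i\log(-g_i)$ and $G_c=G_{B_c}$. We apply Lemma 2.2, with $p=(b,c)$, to

$$Z=\{(b,c,\mu,x):x\in X^0,\ G_c(x,\mu)=b\}.$$

Here $b$ ranges over all of $R^n$. The dimension is correct because $Z$ is a graph over $(c,\mu,x)$. We call the maps $\xi$ *sheets*. Since $\partial_xG_c\,\partial_b\xi=I$, each sheet is *positive* or *negative* according to the sign of $\det\partial_xG_c$. At $x=\xi(\beta,c,\mu)$, any $C^2$ function $\phi$ satisfies

$$G_{B_c+\phi}=\beta+(1-\mu)\nabla\phi(x),\qquad \partial_xG_{B_c+\phi}=\partial_xG_c\bigl(I+(1-\mu)\,\partial_b\xi\,\nabla^2\phi\bigr).\tag{4}$$

## 3. Main Results

Let $\Lambda(x^*)$ be the set of $(b,c)\in R^n\times R^m_{++}$ for which there is a sequence $(x^j,\mu_j)\to(x^*,0)$ in $X^0\times(0,1)$ with

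$$G_c(x^j,\mu_j)=b,\qquad\det\partial_xG_c(x^j,\mu_j)>0.$$

This set depends only on the germs of $F$ and $g$ at $x^*$.

THEOREM 3.1. *Let $X$ be compact and let $F,g$ be analytic, as in Section 2. For a solution $x^*\in\partial X$ of $\mathrm{VI}(X,F)$, the following are equivalent.*

(i) *$x^*$ is reachable.*

(ii) *$\Lambda(x^*)$ has an interior point.*

(iii) *For every $w^0\in X^0\times R^{m+1}_{++}$, there is a description of $X$ by $m+1$ functions of class $C^\infty$ for which the paths from all initial points near $w^0$ converge to $x^*$.*

*The implication* (i) $\Rightarrow$ (ii) *also holds for $x^*\in X^0$.*

We need five lemmas. The first two treat a linear model. The next two change the barrier away from $\partial X$ so that a given branch becomes the end of the path. The last shows that the new barrier comes from a description.

The first lemma is related to Ballantine's work on products of positive definite matrices [12]. Its induction uses the separation of scales of Fisher and Fuller [13].

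LEMMA 3.1. *If a real $\ell\times\ell$ matrix $A$ is not symmetric and $\det A>0$, then there is a symmetric $P\succ0$ such that $A+\sigma P$ is nonsingular for all $\sigma\geqslant0$.*

*Proof.* The assertion is invariant under congruence. For $\ell=2$, we may assume $A=\begin{pmatrix}\alpha&s\\-s&\beta\end{pmatrix}$ with $s\ne0$. For $P=\mathrm{diag}(1/\theta,\theta)$,

$$\det(A+\sigma P)=\sigma^2+(\theta\alpha+\beta/\theta)\sigma+\det A.$$

The supremum of the middle coefficient over $\theta>0$ is $-2\sqrt{\alpha\beta}$ if $\alpha,\beta\leqslant0$, and $+\infty$ otherwise. It exceeds $-2\sqrt{\det A}$, so some $\theta$ works.

Let $\ell\geqslant3$. In some basis, the leading $2\times2$ block $A_{11}$ of the bilinear form has positive determinant. Indeed, if $A+A^T$ has a kernel vector $v\neq0$, begin the basis with $v,Av$. Otherwise use a plane on which $A+A^T$ is definite.

After a small generic change of basis, $A_{11}$ is also nonsymmetric. If $\ell\geqslant4$, so is the trailing block of $A^{-1}$, which is the inverse of the Schur complement of $A_{11}$. Thus this complement is either a positive scalar or a nonsymmetric matrix with positive determinant. By induction, choose $P_1$ for $A_{11}$ and $P_2$ for the complement.

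The matrix $C(\sigma)=A_{22}-A_{21}(A_{11}+\sigma P_1)^{-1}A_{12}$ is bounded and continuous on $[0,\infty)$. If $\det(C(\sigma_t)+t\sigma_tP_2)=0$ along a sequence $t\to\infty$, then $t\sigma_t$ is bounded, and passing to the limit contradicts the choice of $P_2$. Hence $P=\mathrm{diag}(P_1,tP_2)$ works for large $t$. □

LEMMA 3.2. *Let $A$ be a real $\ell\times\ell$ matrix with $\det A>0$. There are a convex Lipschitz $C^\infty$ function $\psi$ on $R^\ell$ and $\kappa>0$ such that, for every large $\sigma_0$, the equation*

$$Au+\sigma\nabla\psi(u)=0\tag{5}$$

*has a regular arc of solutions from $(0,0)$ to a point $(u^0,\sigma_0)$. Between its ends $0<\sigma<\sigma_0$, and $\nabla^2\psi(u^0)\succeq\kappa I$.*

*Proof.* If $A$ is not symmetric, take $\psi=(1+u^TPu)^{1/2}$, with $P$ from Lemma 3.1, and the arc $u=0$. Otherwise a linear change of variables gives $A=\mathrm{diag}(-I_{2j},I_{\ell-2j})$.

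Consider first $A=-I_2$. Put

$$\psi_0(u)=\tfrac12\|u\|^2+\varepsilon u_1(1+u_2-2\|u\|^2),$$

with $0<\varepsilon<1/4$ so small that $\nabla^2\psi_0\succ0$ for $\|u\|\leqslant\ell+2$. Direct calculation gives

$$u_1\partial_2\psi_0-u_2\partial_1\psi_0=\varepsilon(\|u\|^2-u_2)(1+2u_2).\tag{6}$$

On the circle $u(t)=(t,1)/(1+t^2)$ we have

$$\nabla\psi_0(u(t))=(1+\varepsilon q(t))u(t),\qquad q(t)=t-\frac{4t}{1+t^2}.$$

Thus $u(t)$ and $\sigma=1/(1+\varepsilon q(t))$ solve (5). As $t$ decreases from $+\infty$ to the largest root of $1+\varepsilon q$, this curve runs from $(0,0)$ to $\sigma=+\infty$.

The curve is regular at $(0,0)$. At its other points, the component of (5) along $u$ has nonzero $\sigma$-derivative. By (6), the perpendicular component has zero $\sigma$-derivative and nonzero $u$-gradient. So the whole curve is regular. We have $q'\geqslant1$ for $|t|\geqslant1$ and $|q|\leqslant2$ for $|t|\leqslant1$. Therefore, outside $1/2<\sigma<2$, the curve is a graph over $\sigma$ with nonsingular $u$-Jacobian.

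In general, split $u$ into $j$ planar blocks $u^{(i)}$ and a remainder $u'$, and put

$$\psi=\sum_{i=1}^j5^{-i}\psi_0(u^{(i)})+\tfrac12\|u'\|^2.$$

The intervals $[5^i/2,2\cdot5^i]$ are disjoint. While block $i$ traverses its curve over the $i$th interval, the other blocks follow as functions of $\sigma$, with $u'=0$. At most one block has singular Jacobian at any point, so we obtain the required arcs. They lie in $\|u\|<\ell$.

To make $\psi$ convex and Lipschitz globally, take the supremum of its tangent planes at the points of $\|u\|\leqslant\ell+2$, and mollify. Join the result to $\psi$ by a cutoff in $\ell\leqslant\|u\|\leqslant\ell+1$. There the two functions are $C^2$-close and $\nabla^2\psi\succ0$, so convexity is preserved. □

Now fix $a\in X^0$. For $x^0=a$ and $\mu<1$, equation (3) is equivalent to

$$T_\mu(x)+\nabla B(x)=0,\qquad T_\mu(x)=\frac{F(x)}\mu+\frac{x-a}{1-\mu}.\tag{7}$$

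Choose $\mu_1\in(0,1)$ so that the Jacobian satisfies $T_\mu'\succ0$ on $X$ for $\mu_1\leqslant\mu<1$. Put $D=\operatorname{diam}X/(1-\mu_1)^2$.

Call $B$ *admissible* if it is $C^\infty$ on $X^0$, has $\nabla^2B\succ0$, and tends to $+\infty$ at $\partial X$. A *steep tail* of $B$ is a regular curve of solutions of (7), starting at a point $(\bar x,\bar\mu)$ with $\bar\mu<\mu_1$ and converging to a point of $\partial X\times\{0\}$, such that:

- at the starting point, $T'_{\bar\mu}+\nabla^2B\succ0$ and $\mu$ is decreasing;
- at every later point,

$$B(x)-B(\bar x)>(D+2)\|x-\bar x\|.\tag{8}$$

LEMMA 3.3. *Let $B^0$ be admissible. Let $\gamma(\mu)$, $0<\mu<\mu_0\leqslant\mu_1$, be a smooth branch of (7) that converges to a point of $\partial X$ as $\mu\to0$. Suppose that along it*

$$\det(T_\mu'+\nabla^2B^0)>0,\qquad-\nabla B^0(\gamma)^T\gamma'>(D+2)\|\gamma'\|.\tag{9}$$

*Then some admissible $B^1$, equal to $B^0$ near $\partial X$, has a steep tail that eventually coincides with $\gamma$.*

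*Proof.* For $n=1$, take $B^1=B^0$. Let $n\geqslant2$ and fix $\hat\mu\in(0,\mu_0)$. At $(\hat x,\hat\mu)=(\gamma(\hat\mu),\hat\mu)$, put $J=T_\mu'+\nabla^2B^0$, $N=\partial_\mu T_\mu$ and $e=\gamma'$. Equation (7) gives

$$Je=-N,\qquad\hat\mu N=\nabla B^0(\hat x)+\frac{\hat x-a}{(1-\hat\mu)^2}.$$

By (9), $e^TJe=-N^Te>0$. Let the columns of $W$ be a basis of $N^\perp$, and put $A=W^TJW$. Since $W^TJe=0$, the form $J$ is block triangular in the basis $(e,W)$. Hence $\det A>0$.

Use coordinates $(\tau,z)$ near $\hat x$ defined by $x=\gamma(\hat\mu+\tau)+Wz$. The Jacobian $E=z'(\hat x)$ satisfies $EW=I$ and $Ee=0$. Take $\psi$ from Lemma 3.2. As $J$ is positive on $\ker E$, we can fix a large $\sigma_0$ with

$$J+\sigma_0\kappa E^TE\succ0.\tag{10}$$

Choose a smooth function $\omega\geqslant0$ on $R\times R^{n-1}$, with compact support in $[0,\infty)\times R^{n-1}$, such that $\sigma(s):=\omega(s,0)$ has $\sigma'>0$ on $(0,2)$ and $\sigma(1)=\sigma_0$. For small $\delta>0$, define

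$$B^1=B^0+\chi,\qquad\chi=\delta^4\,\omega(\tau/\delta,z/\delta)\,\psi(z/\delta^2).$$

Since $\psi$ is Lipschitz, $\psi(z/\delta^2)=O(1/\delta)$ on the support. Consequently

$$\nabla\chi=O(\delta^2),\qquad\nabla^2\chi=\omega\,z'(x)^T\nabla^2\psi(z/\delta^2)\,z'(x)+O(\delta).\tag{11}$$

The main term is positive semidefinite, so $B^1$ is admissible for small $\delta$.

In (7) for $B^1$, substitute $\tau=\delta s$, $z=\delta^2u$, $\mu=\hat\mu+\delta s+\delta^2\nu$, and divide by $\delta^2$. Because $\gamma$ solves the equation for $B^0$, the result extends smoothly to $\delta=0$, where it reads

$$JWu+N\nu+\sigma(s)E^T\nabla\psi(u)=0.$$

Multiplication by $W^T$ gives (5) with $\sigma=\sigma(s)$, and multiplication by $e^T$ determines $\nu$. Extend the arc of Lemma 3.2 by $u=0$ for $-1\leqslant s\leqslant0$. This gives a regular arc from $s=-1$ to $s=1$, transversal at both ends, which persists for small $\delta$.

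Near $s=-1$, the perturbed arc is $u=0$, $\nu=0$ by local uniqueness, so it joins $\gamma$. By (9), $\gamma$ is injective. Hence its part with $\mu\leqslant\hat\mu-\delta$ avoids the support of $\chi$ for small $\delta$, and still solves (7).

Let $(\bar x,\bar\mu)$ be the end at $s=1$, with coordinate $\bar u$. The Jacobian there is positive definite by (10) and (11), and $d\mu/ds=\delta+O(\delta^2)>0$. At all other points of the arc, $s<1$ and $\|u-\bar u\|=O(1-s)$, uniformly in $\delta$. Thus

$$x-\bar x=-\delta(1-s)(e+O(\delta)).$$

On the segment from $\bar x$ to $x$ we have $\nabla B^1=\nabla B^0(\hat x)+O(\delta)$. So (9) implies (8) on the arc. Integrating (9) extends (8) to the rest of $\gamma$. □

LEMMA 3.4. *Let an admissible $B^1$ have a steep tail. Then there is an admissible $B^2$, equal to $B^1$ near $\partial X$, whose path from $(a,1)$ is regular and eventually coincides with that tail.*

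*Proof.* For $\bar\mu\leqslant\mu\leqslant\mu_1$ and $\theta=\bar\mu/\mu$, we have the identity

$$T_\mu(x)=\theta T_{\bar\mu}(x)+(1-\theta)\frac{x-a}{(1-\mu)(1-\bar\mu)}.\tag{12}$$

Choose a symmetric $S$ with $0\prec S\prec\nabla^2B^1(\bar x)$ and $T'_{\bar\mu}(\bar x)+S\succ0$. Choose $\rho>0$ with $I/\rho\succ S$, and put

$$Q(x)=B^1(\bar x)+D\|x-\bar x\|+\sqrt{\rho^2+\|x-\bar x\|^2}-\rho,\qquad B^\#=\max(B^1,Q).$$

By (12) and continuity, there are a closed ball $U\subset X^0$ about $\bar x$, a number $\mu'<\bar\mu$ and $\alpha>0$ with the following properties on $U$. The Hessians of $B^1$ and of the square root dominate $S$, and $T_\mu'+S\succeq\alpha I$ for $\mu'\leqslant\mu\leqslant\mu_1$.

For $\mu'\leqslant\mu\leqslant\bar\mu$, let $x_\mu$ be the initial piece of the tail. We take $\mu'$ so close to $\bar\mu$ that this piece lies in the interior of $U$. For $\bar\mu\leqslant\mu\leqslant\mu_1$, put $x_\mu=\bar x$. Then

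$$-T_\mu(x_\mu)\in\partial B^\#(x_\mu).\tag{13}$$

For $\mu\leqslant\bar\mu$, this holds because $B^\#(x_\mu)=B^1(x_\mu)$ by (8). For $\mu\geqslant\bar\mu$, it follows from (12), since $\partial B^\#(\bar x)$ contains $\nabla B^1(\bar x)$ and the ball of radius $D$ about $0$.

We now smooth $B^\#$. Let $m_\eta$ be a smooth convex function equal to $|t|$ for $|t|\geqslant\eta$, and write

$$\operatorname{max}_\eta(f_1,f_2)=\tfrac12\bigl(f_1+f_2+m_\eta(f_1-f_2)\bigr).$$

Its Hessian dominates a convex combination of $\nabla^2f_1$ and $\nabla^2f_2$. Obtain $Q_\eta\leqslant Q$ by replacing $D\|x-\bar x\|$ with $D(\sqrt{\eta^2+\|x-\bar x\|^2}-\eta)$, and set $B^2=\operatorname{max}_\eta(B^1,Q_\eta)$.

Then $B^2$ is admissible, $\nabla^2B^2\succeq S$ on $U$, and $\epsilon_\eta:=\sup|B^2-B^\#|\to0$ as $\eta\to0$. By (8), for small $\eta$ we have $B^2=B^1$ near $\partial X$ and near the whole tail from $x_{\mu'}$ onwards.

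Both $B^2-\frac12x^TSx$ and $B^\#-\frac12x^TSx$ are convex on $U$. Their subgradient inequalities, at $x$ and at $x_\mu$ respectively, together with (13), give

$$(x-x_\mu)^T\bigl(T_\mu(x)+\nabla B^2(x)\bigr)\geqslant\alpha\|x-x_\mu\|^2-2\epsilon_\eta,\quad x\in U.$$

For small $\eta$ this is positive on $\partial U$. So, by Brouwer's theorem, (7) for $B^2$ has a solution inside $U$ for each $\mu\in[\mu',\mu_1]$. The Jacobian is positive definite on $U$, so this solution is unique there and smooth in $\mu$. At $\mu'$ it joins the tail.

For $\mu_1\leqslant\mu<1$, the Jacobian is positive definite on all of $X^0$, so (7) has at most one solution. When $\mu$ stays away from $1$, (7) bounds $\nabla B^2(x)$. By convexity it also bounds $B^2(x)$, which keeps $x$ away from $\partial X$. The branch from $(a,1)$ therefore continues down to $\mu_1$, where it joins the branch in $U$. □

LEMMA 3.5. *Let $\xi$ be a positive sheet over $V$, with $\xi(b,c,0)\in\partial X$ for some $(b,c)\in V$. For every $w^0\in X^0\times R^{m+1}_{++}$, there is a $C^\infty$ description $(h_0,\ldots,h_m)$ for which the paths from all initial points near $w^0$ converge to points of $\xi(V,0)$.*

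*Proof.* Write $w^0=(a,y^0)$ and $x^*=\xi(b,c,0)$. Put

$$B^0=B_c+\phi,\qquad\phi(x)=(a-b)^Tx+\tfrac\varepsilon2\|x-x^*\|^2.$$

By (4), the point $x=\xi(\beta,c,t^k)$ solves (3) at $\mu=t^k$ if

$$\beta+(1-t^k)\nabla\phi(\xi(\beta,c,t^k))=x^0.\tag{14}$$

At $t=0$ and $x^0=a$, this equation has the root $\beta=b$. Its Jacobian $I+\varepsilon\partial_b\xi$ has positive determinant for small $\varepsilon>0$. We obtain a branch $\gamma$, analytic in $t$ at $0$, that converges to $x^*$ and satisfies the first inequality in (9).

Some $g_i(\gamma)$ vanishes at $t=0$, to finite order. Hence $dB^0(\gamma)/dt\to-\infty$, while $d\gamma/dt$ stays bounded. So the second inequality in (9) holds for small $\mu$. Lemmas 3.3 and 3.4 give an admissible $B^2$, equal to $B^0$ near $\partial X$, whose path ends with $\gamma$.

We next realize $B^2$ as the barrier of a description. For $L>0$ and $1\leqslant i\leqslant m$, put $h_i=\exp(Lg_i)-1$. On $X^0$,

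$$\log(-h_i)=\log(-g_i)+f(g_i),\qquad f(t)=\log\int_0^L\exp(st)\,ds,$$

and $f$ is analytic, increasing and convex on $R$. Define

$$\Psi=B^2+\sum c_i\log(-h_i).$$

Outside a compact subset of $X^0$ that does not depend on $L$, we have $\Psi=\phi+\sum c_if(g_i)$. This expression has positive definite Hessian and extends $\Psi$ to $R^n$. On that compact subset, $\log(-h_i)\to0$ in $C^2$ as $L\to\infty$. Hence $\nabla^2\Psi\succ0$ everywhere for large $L$.

Let $X\subset\{\|x\|<r\}$. For large $c_0$, the function $-\exp(-\Psi/c_0)$ is convex on $\|x\|\leqslant r+1$, since its Hessian is a positive multiple of $\nabla^2\Psi-\nabla\Psi\nabla\Psi^T/c_0$. For large $L'$,

$$h_0=\operatorname{max}_1\bigl(-\exp(-\Psi/c_0),\ L'(\|x\|^2-r^2)\bigr)$$

is convex on $R^n$ and equals $-\exp(-\Psi/c_0)<0$ near $X$. Thus $h$ is a description of $X$, and its barrier with weights $(c_0,c)$ is exactly $B^2$. Multiplying the $h_i$ by positive constants does not change (3). We choose these constants so that $w^0$ has the weights $(c_0,c)$.

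Finally, let $(x^0,d)$ be close to $(a,(c_0,c))$. Near $x^*$, up to a constant, the barrier is

$$B_{(d_1,\ldots,d_m)}+\phi_d,\qquad\phi_d=\frac{d_0}{c_0}\Psi-\sum_{i=1}^md_if(g_i).$$

Here $\phi_d$ is analytic in $(x,d)$ and equals $\phi$ at $d=(c_0,c)$. The implicit function theorem, applied to (14) with these parameters, gives regular branches on a common interval $(0,\mu_2]$. They depend continuously on $(x^0,d)$ and converge to points of $\xi(V,0)$. For small $\mu_2$, the compact arc from $(a,1)$ to $(\gamma(\mu_2),\mu_2)$ also persists, and it joins these branches by local uniqueness. □

*Proof of Theorem 3.1.* Clearly (iii) implies (i).

Assume (ii), and take $V\subset\Lambda(x^*)$ as in Lemma 2.2. For every $p\in V$, one of the finitely many positive sheets has $\xi(p,0)=x^*$. For one of them this holds on a set of positive measure, hence on all of $V$ by analyticity. Lemma 3.5 gives (iii).

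Now suppose that (ii) fails, where $x^*$ is any solution. Then every sheet with $\xi(\cdot,0)\equiv x^*$ is negative. Cover almost all $(b,c)$ by countably many sets $V$. Let $\mathcal N$ consist of the uncovered points and the sets $\{p:\xi(p,0)=x^*\}$ for those sheets with $\xi(\cdot,0)\not\equiv x^*$. By analyticity, $\mathcal N$ is a null set.

Let $h$ be any description. By (B), the $-g_i$ active at $x^*$ are part of a local coordinate system. In any description, exactly one constraint is active at a point if and only if the normal cone there is a ray. Hence each local facet $X\cap\{g_i=0\}$ has its own vanishing function $h_j$. These are all the functions active at $x^*$, because their gradients are the edges of the normal cone at $x^*$. After renumbering, Hadamard's lemma shows that $h_i/g_i$ extends to a positive $C^2$ function on $X$ near $x^*$, for each active $i$.

Thus the barrier of $h$ with weights $d$ is $B_c+\phi$ near $x^*$. Here $c_i=d_i$ for active $i$, the remaining components $c'$ of $c$ are arbitrary, and $\phi$ is $C^2$ up to the boundary. Put $b=x^0-\nabla\phi(x^*)$. The map $(x^0,d,c')\mapsto(b,c)$ is the restriction of a surjective linear map. So for almost every $(x^0,d)$ we can choose $c'$ with $(b,c)\notin\mathcal N$.

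Suppose the path from such an initial point converges to $x^*$. Along it,

$$G_c(x,\mu)=x^0-(1-\mu)\nabla\phi(x)\to b.$$

It therefore eventually lies on one sheet, and $\xi(b,c,0)=x^*$. Since $(b,c)\notin\mathcal N$, we have $\xi(\cdot,0)\equiv x^*$. Hence the sheet is negative and $\partial_b\xi\to0$. By (4) and Lemma 2.1, $\mu$ is eventually increasing, which contradicts $\mu\to0$. So (i) fails. □

REMARK 3.1. If $F$ and $g$ are polynomials with rational coefficients and $x^*\in\partial X$ is algebraic, then (ii) is a first-order sentence over the reals. Reachability is therefore decidable by the Tarski–Seidenberg theorem.

DEFINITION 3.1 (See [14]). Let $\Sigma$ be a connected component of the solution set. There are finitely many, since that set is compact and subanalytic. The *index* of $\Sigma$ is the degree of $x-\Pi(x-F(x))$ on a small neighbourhood of $\Sigma$, where $\Pi$ is the Euclidean projection on $X$.

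COROLLARY 3.1. *Let $\Sigma\subset\partial X$ be a component of positive index. For some description, the paths from a nonempty open set of initial points converge to points of $\Sigma$. In particular, every isolated boundary solution of positive index is reachable.*

*Proof.* The map $\Pi_\mu=(I+\mu\nabla B_c)^{-1}$ is a diffeomorphism from $R^n$ onto $X^0$. Convexity of $g$ gives $\nabla B_c(x)^T(z-x)\leqslant\sum c_i$ for $z\in X$. Adding the projection inequality yields

$$\|\Pi_\mu v-\Pi v\|^2\leqslant\mu\sum c_i.$$

Hence, as $\mu\to0$, the map

$$x-\Pi_\mu\Bigl(x-F(x)-\frac\mu{1-\mu}(x-b)\Bigr)$$

converges locally uniformly to $x-\Pi(x-F(x))$. Its zeros are the solutions of $G_c(x,\mu)=b$. At a zero, its Jacobian is $\frac\mu{1-\mu}(I+\mu\nabla^2B_c)^{-1}\partial_xG_c$.

It follows that all limits of sheets solve (1). Take $(b,c)$ as in Lemma 2.2. For small $\mu$, the degree of the displayed map near $\Sigma$ is positive, so some positive sheet has $\xi(b,c,0)\in\Sigma$. By connectedness $\xi(V,0)\subset\Sigma$, and Lemma 3.5 applies. □

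The next corollary makes (ii) explicit when the only degeneracy is a failure of strict complementarity. Let $y^*$ be the multiplier at $x^*$. Split the active indices into $I_+$, where $y_i^*>0$, and $I_0$, where $y_i^*=0$. With derivatives taken at $x^*$, put $M=F'+\sum y_i^*\nabla^2g_i$. Let the columns of $Z_K$ be a basis of $\{u:\nabla g_i^Tu=0,\ i\in K\}$. An empty determinant equals $1$.

COROLLARY 3.2. *Let $x^*\in\partial X$ be a solution, and let $Z_K^TMZ_K$ be nonsingular whenever $I_+\subset K\subset I_+\cup I_0$. Then $x^*$ is reachable if and only if there are $u,v$ such that*

$$Mu+\sum_{i\in I_+\cup I_0}v_i\nabla g_i=0,\qquad\nabla g_i^Tu=0\quad(i\in I_+),\tag{15}$$

*the numbers $v_i$ and $s_i=-\nabla g_i^Tu$ are positive for $i\in I_0$, and*

$$\Delta:=\det Z_{I_+}^T\Bigl(M+\sum_{i\in I_0}\frac{v_i}{s_i}\nabla g_i\nabla g_i^T\Bigr)Z_{I_+}>0.$$

*Proof.* Consider solutions of $G_c(x,\mu)=b$ tending to $(x^*,0)$. By (B), $y_i=-\mu c_i/g_i(x)\to y_i^*$. Write $\mu=t^2$, $x=x^*+tu$, and $y_i=y_i^*+tv_i$ for active $i$.

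The pairs $(u,v)$ are bounded. Otherwise a normalized limit would be a nonzero solution of (15) with $v_is_i=0$ on $I_0$. This contradicts nonsingularity for $K=I_+\cup\{i\in I_0:s_i=0\}$.

In (2) with $b$ in place of $x^0$ and weights $c$, eliminate the inactive multipliers. Divide the equations indexed by $I_0$ by $t^2$, and the others by $t$. The resulting system is analytic at $t=0$, where it is equivalent to (15) together with $v_is_i=c_i$ for $i\in I_0$. Eliminating the increments of $v$ shows that its Jacobian is nonsingular exactly when $\Delta\ne0$. Moreover,

$$\frac\mu{1-\mu}\partial_xG_c=M+o(1)+\sum_{i\in I_+\cup I_0}\frac{y_i}{-g_i(x)}\nabla g_i(x)\nabla g_i(x)^T.$$

The coefficients tend to $v_i/s_i$ on $I_0$ and to $+\infty$ on $I_+$. So $\det\partial_xG_c$ eventually has the sign of $\Delta$ if $\Delta\ne0$.

If $\Delta>0$ occurs, the implicit function theorem gives (ii). Conversely, the equations (15) are independent by the hypothesis for $K=I_+$. By Sard's theorem, for almost every $c$ all solutions of the limit system have $\Delta\ne0$. If $\Delta>0$ never occurs, then $(b,c)\notin\Lambda(x^*)$ for these $c$. □

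COROLLARY 3.3. *Let $x^*\in X$ be any solution. The solution $(x^*,0)$ of the equivalent problem $\mathrm{VI}(X\times[0,1],(F,1))$ is reachable if and only if $\Lambda(x^*)$ has an interior point.*

*Proof.* With the additional constraints $-s\leqslant0$ and $s-1\leqslant0$, the equation splits into $G_c(x,\mu)=b$ and

$$s+(1-\mu)\Bigl(\frac1\mu-\frac{c'}s+\frac{c''}{1-s}\Bigr)=b'.$$

The latter has exactly one root in $(0,1)$. The derivative there is positive, and the root tends to $0$ with $\mu$. Thus (ii) is the same for both problems, and $(x^*,0)$ is a boundary point. □

EXAMPLE 3.1 (Index zero). Let $X=[0,1]^2$ and $F(x)=(x_2-x_1,\ x_1+x_2)$. The origin has index $0$, since $F+(-\varepsilon,\varepsilon)$ has no solution near it. It is reachable by Corollary 3.2, with $u=(1,3)$, $v=(2,4)$ and $\Delta=4/3$. For $F(x)=-x$ on $[0,1]$, the origin also has index $0$. It is not reachable, because (15) forces $v=-s$.

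EXAMPLE 3.2 (Negative index). Let $F$ be a homogeneous polynomial map of degree $k$ that vanishes only at $0\in X^0$. With $x=tu$ and $\mu=t^k$, the equation $G_c=b$ becomes $F(u)+\nabla B_c(0)=b$ at $t=0$. Hence $\Lambda(0)$ has an interior point if $\det F'>0$ somewhere, and has none if $\det F'<0$ away from $0$.

On the unit disc in the complex plane, for $j\geqslant1$, the maps

$$2z^j\bar z^{2j}+z^{3j}\qquad\text{and}\qquad\bar z^j$$

both have index $-j$ at $0$. The first has Jacobian determinant $9j^2$ at $z=1$, while the second reverses orientation. Corollary 3.3 therefore gives a reachable and an unreachable boundary solution of each negative index.

EXAMPLE 3.3 (Condition (ii) is not sufficient in the interior). On the unit disc, let

$$F(x)=\tfrac16(-x_1^3,\ x_2^3-x_1^2x_2),\qquad\det F'(x)=\tfrac1{12}x_1^2(x_1^2-3x_2^2).$$

By Example 3.2, (ii) holds at $0$. Take any description, with barrier $B$. For almost every initial point, $v=\nabla B(0)-x^0$ has $v_1\ne0$.

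Suppose such a path converges to $0$. Then $F(x)/\mu\to-v$. By Lemma 2.1, along some sequence $x/\mu^{1/3}\to u$ with $F(u)=-v$ and $\det F'(u)\geqslant0$. Thus $3u_2^2\leqslant u_1^2$, and by symmetry we may assume $u_1>0$. It follows that $|v_2|<v_1/2$ and that the path enters the region

$$|x_2|<2x_1,\qquad\mu<\|x\|/3.$$

The path starts outside this region, so it meets its boundary. At such a point $x\ne0$ and $v^Tx\geqslant0$. Equation (3) and the monotonicity of $\nabla B$ give

$$-\frac{x^TF(x)}\mu\geqslant v^Tx+\|x\|^2-\frac\mu{1-\mu}x^Tx^0\geqslant\frac12\|x\|^2.$$

If $|x_2|=2x_1$, the left side is negative. If $\mu=\|x\|/3$, it is at most $\|x\|^3/2<\|x\|^2/2$. Both cases are impossible, so $0$ is not reachable. We do not have a characterization of interior reachability without the dummy variable.

REMARK 3.2 (Unbounded sets). Let $X$ be unbounded, let the data be analytic, and let (C) hold. Choose $r$ so that the ball $\|x\|<r$ contains $z^0$, the set in (C), and the solution or compact component under study. Put $X_r=X\cap\{\|x\|^2\leqslant r^2\}$.

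Truncation creates no solutions. Indeed, if $x$ solves $\mathrm{VI}(X_r,F)$ and $\|x\|=r$, then (C) forces $(x-z^0)^TF(x)=0$. So $z^0$ minimizes $z\mapsto z^TF(x)$ on $X_r$, hence on $X$, and so does $x$. Solutions with $\|x\|<r$ solve (1) by convexity.

Our proofs use (B) only at $x^*$, and Lemma 3.5 preserves (B) wherever it holds. All the results therefore apply to $X_r$, with (B) required only in the open ball.

Truncation cannot be omitted. On $X=R^2\times[0,1]$, the map $F(z,s)=((\|z\|^2-1)z,1)$ satisfies (C), and the origin is a nondegenerate solution of index $+1$. Every description is independent of $z$ on $X$, because a convex function bounded above on a plane is constant there. If the initial point has $z$-component $\zeta\ne0$, then along the path

$$\bigl((1-\mu)(\|z\|^2-1)+\mu\bigr)z=\mu\zeta.$$

The scalar factor stays positive, so the path cannot converge to the origin. Appending only the ball constraint does not help, since its multiplier would tend to $0$. Here both the truncation and the new description are needed.
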